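# A short convergence proof for a Liu–Storey projection method for Lipschitz monotone equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mahdi and Shiker showed that their Liu–Storey projection method satisfies $\liminf\|F(x_k)\|=0$ when $F$ is monotone, is Lipschitz continuous and has a zero (in the constraint set, if one is imposed). We give a direct, self-contained proof under the same assumptions. A single trial step, fixed in advance, passes the line search at every iteration. Each iteration therefore lowers the squared distance to a zero by at least a fixed multiple of $\|F(x_k)\|^2$, and summing gives the stronger conclusion $\sum\|F(x_k)\|^2<\infty$. The proof needs no boundedness lemma, no subsequence and no argument by contradiction. Its ingredients are classical, and the contribution is the shorter route.

**Keywords:** Monotone Equations, Hyperplane Projection, Liu–Storey Direction, Global Convergence.

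## 1. Introduction

Consider the nonlinear system

$$F(x)=0,\qquad x\in\Omega, \tag{1.1}$$

where $\Omega\subseteq\mathbb R^n$ is closed and convex and $F:\mathbb R^n\to\mathbb R^n$ is continuous and monotone, that is, $(F(x)-F(y))^T(x-y)\ge0$ for all $x,y$. The unconstrained problem is the case $\Omega=\mathbb R^n$. Optimality conditions of smooth convex and convex–concave problems lead to such systems.

Solodov and Svaiter [2] proposed solving monotone systems with separating hyperplanes. From the iterate $x_k$, a search along a direction $d_k$ finds a point $z_k=x_k+\alpha_kd_k$ with $F(z_k)^T(x_k-z_k)>0$. The hyperplane through $z_k$ with normal $F(z_k)$ separates $x_k$ from the zeros of $F$. Projecting onto this hyperplane and then onto $\Omega$ gives

$$x_{k+1}=P_\Omega\big[x_k-\xi_kF(z_k)\big],\qquad \xi_k=\frac{F(z_k)^T(x_k-z_k)}{\|F(z_k)\|^2}. \tag{1.2}$$

Zhang and Zhou [3] combined this step with a spectral gradient direction. Hu and Wei [4] combined it with a modification of the Liu–Storey direction [5].

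Write $F_k=F(x_k)$. The method of Mahdi and Shiker [1] uses $d_0=-F_0$ and, for $k\ge1$,

$$d_k=-\lambda F_k+v_k,\qquad v_k=\frac{(F_k^Tw_{k-1})\,d_{k-1}-(F_k^Td_{k-1})\,w_{k-1}}{\max\{\theta\|d_{k-1}\|\|w_{k-1}\|,\ |d_{k-1}^Tw_{k-1}|,\ -F_{k-1}^Td_{k-1}\}}, \tag{1.3}$$

where $w_{k-1}=F_k-F_{k-1}+r(z_{k-1}-x_{k-1})$ and $\lambda,\theta,r>0$. The step $\alpha_k$ is the first of the numbers $t=s,s\rho,s\rho^2,\dots$ that satisfies

$$-F(x_k+td_k)^Td_k\ge\sigma t\|d_k\|^2. \tag{1.4}$$

Here $\sigma>0$ stands for the constant $\tau\gamma/2$ of [1].

The main result of [1], Theorem 3.4, states that $\liminf\|F_k\|=0$ if $F$ is monotone and Lipschitz continuous and (1.1) has a solution. Its proof shows that the line search terminates, quotes boundedness and $\|x_k-z_k\|\to0$ from [2], and reaches a contradiction along nested subsequences. Related analyses appear in [6–9]. We replace this chain by one inequality that holds at each iteration.

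Section 2 states the algorithm and Section 3 contains the whole proof. Section 4 compares it with earlier arguments.

## 2. The Projection Method

### 2.1. Algorithm (MOH2 of [1]):

1. Choose $x_0\in\mathbb R^n$, constants $s,\sigma,\lambda,\theta,r>0$, $\rho\in(0,1)$ and a tolerance $\varepsilon\ge0$. Put $k=0$.
2. Stop if $\|F_k\|\le\varepsilon$. Otherwise form $d_k$ as in (1.3), with $d_0=-F_0$.
3. Find $\alpha_k$ by the backtracking rule (1.4).
4. Put $z_k=x_k+\alpha_kd_k$.
5. Stop and return $z_k$ if $\|F(z_k)\|\le\varepsilon$. Otherwise form $x_{k+1}$ by (1.2).
6. Increase $k$ by one and go to step 2.

We call iteration $k$ *completed* if it reaches step 6. Statements about an infinite sequence of iterates refer to $\varepsilon=0$.

Several formulas in [1] are misprinted. We take the sign and the denominator in (1.3) from the proof of Lemma 3.1 there, and we read the step rule as backtracking from an arbitrary $s>0$. The formula for $w_{k-1}$ and the middle entry of the maximum play no role below. The update printed in [1] is (1.2) with $\Omega=\mathbb R^n$. We allow any closed convex $\Omega$, since such a set is also mentioned there.

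## 3. Global Convergence

The assumptions are those of [1].

- **B1.** Problem (1.1) has a solution $x^*$.
- **B2.** $F$ is monotone, and there is $L>0$ with $\|F(x)-F(y)\|\le L\|x-y\|$ for all $x,y\in\mathbb R^n$.

The only outside facts we use are the Cauchy–Schwarz inequality and the nonexpansiveness of $P_\Omega$. We first record what is needed about the direction.

**3.1. Lemma:** Let $\kappa=\max\{1/\lambda,\ \lambda+4/(\lambda\theta^2)\}$. Whenever step 2 does not stop, $d_k$ is well defined and

$$0<\|F_k\|\le\kappa\|d_k\|,\qquad \|d_k\|^2\le-\kappa F_k^Td_k. \tag{3.1}$$

**Proof:** The case $k=0$ holds because $\kappa\ge1$. Let $k\ge1$. By induction $-F_{k-1}^Td_{k-1}>0$, so the denominator in (1.3) is positive. The numerator is orthogonal to $F_k$ and has norm at most $2\|F_k\|\|d_{k-1}\|\|w_{k-1}\|$. Hence $v_k\perp F_k$ and $\|v_k\|\le2\|F_k\|/\theta$. Therefore

$$-F_k^Td_k=\lambda\|F_k\|^2,\qquad \lambda^2\|F_k\|^2\le\|d_k\|^2\le(\lambda^2+4/\theta^2)\|F_k\|^2,$$

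which gives (3.1). $\square$

**3.2. Theorem:** Assume B1 and B2. Then every line search in Algorithm 2.1 terminates, and there is a constant $C$, depending only on $L,s,\sigma,\rho,\lambda,\theta$, such that

$$\sum_k\|F_k\|^2\le C\|x_0-x^*\|^2, \tag{3.2}$$

where the sum runs over the completed iterations. In particular, if the algorithm does not stop, then $\|F_k\|\to0$, and so $\liminf\|F_k\|=0$.

**Proof:** Fix a trial step $\beta=s\rho^m$ so small that $(L+\sigma)\beta\le1/\kappa$. By B2 and (3.1), at every iteration

$$-F(x_k+\beta d_k)^Td_k\ \ge\ -F_k^Td_k-L\beta\|d_k\|^2\ \ge\ (1/\kappa-L\beta)\|d_k\|^2\ \ge\ \sigma\beta\|d_k\|^2 .$$

Thus $\beta$ always passes (1.4), so the search terminates with $\beta\le\alpha_k\le s$.

Put $g=F(z_k)$. From (1.4), B2 and (3.1),

$$g^T(x_k-z_k)\ge\sigma\beta^2\|d_k\|^2>0,\qquad \|g\|\le\|F_k\|+Ls\|d_k\|\le(\kappa+Ls)\|d_k\|.$$

Hence $g\neq0$. Dividing the first estimate by the second gives

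$$\xi_k\|g\|\ge\frac{\sigma\beta^2}{\kappa+Ls}\|d_k\|\ge c\|F_k\|,\qquad c=\frac{\sigma\beta^2}{\kappa(\kappa+Ls)}. \tag{3.3}$$

Monotonicity and $F(x^*)=0$ give $g^T(z_k-x^*)\ge0$, so $g^T(x_k-x^*)\ge g^T(x_k-z_k)=\xi_k\|g\|^2$. Since $\xi_k>0$ and $x^*\in\Omega$, a completed iteration satisfies

$$\|x_{k+1}-x^*\|^2\le\|x_k-x^*-\xi_kg\|^2\le\|x_k-x^*\|^2-\xi_k^2\|g\|^2. \tag{3.4}$$

By (3.3), the subtracted term is at least $c^2\|F_k\|^2$. Summing over $k$ proves (3.2) with $C=c^{-2}$. $\square$

**3.3. Remark:** Theorem 3.2 contains Theorem 3.4 of [1] for every choice of the parameters. The number $\beta$ occurs only in the proof, so the algorithm need not know $L$. For $\varepsilon>0$, (3.2) shows that the algorithm stops after at most $C\|x_0-x^*\|^2/\varepsilon^2$ completed iterations, each with at most $m+1$ trial steps.

## 4. Comparison with Earlier Proofs

The following ideas come from earlier work.

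- Inequality (3.4) is due to Solodov and Svaiter [2].
- Correcting $-F_k$ by a term orthogonal to it follows the three-term construction of Zhang, Zhou and Li [10]. Lemma 3.1 is a variant of Lemma 3.1 of [1].
- That all sufficiently small steps pass a test such as (1.4) is the standard observation behind Armijo's rule [11].
- Telescoping squared distances to a solution is familiar from the extragradient method [12].

The saving comes from two choices. First, we test one fixed step instead of examining the last rejected one. A single line then proves both termination and a uniform lower bound on $\alpha_k$, with no case distinction. Second, we bound $\|F(z_k)\|$ by a multiple of $\|d_k\|$ instead of by a constant. One power of $\|d_k\|$ cancels in (3.3), so the residual itself enters the telescoping sum. Boundedness of $x_k,d_k,z_k,F(z_k)$ and the intermediate limit $\alpha_k\|d_k\|\to0$ are never needed.

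By comparison, Jin, Wang and Deng [7, Lemma 4.2 and Theorem 4.1] prove boundedness, then $\alpha_k\|d_k\|\to0$, and then argue by contradiction along subsequences. Hamiss, Alshahrani and Syed [8, Theorem 1] argue similarly. Their shorter proof for Lipschitz maps [8, Theorem 2] still passes through $\alpha_k\|d_k\|\to0$, the rejected step and a case distinction.

The computation closest to ours is the rate analysis in [7, Lemma 4.3 and Theorem 4.2]. It is carried out after convergence has been proved and assumes an error bound. It combines a uniform lower bound on the step with a bound on $\|F(z_k)\|$ in terms of the distance to the solution set.

We claim no novelty for the $O(\varepsilon^{-2})$ bound. Ou and Li [6] give a unified analysis of this family of methods. Kimiaei, Shabani and Breuß [9] obtain $O(\varepsilon^{-2})$ complexity for Lipschitz monotone equations, using directions that are rescaled and corrected to satisfy an angle condition. We have not examined the convergence proofs in [6] and [9], and cannot exclude that they contain an estimate equivalent to (3.3).

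The subsequence arguments in [7, 8] have the merit of requiring only continuity. The fixed trial step also gives a direct proof in that known case, as we now show. This is not needed for Theorem 3.2.

**4.1. Proposition:** Assume B1, and let $F$ be monotone and continuous on $\mathbb R^n$. Then every line search terminates, and if the algorithm does not stop, $\|F_k\|\to0$.

**Proof:** Lemma 3.1 does not use B2. Since $-F_k^Td_k>0$, continuity shows that (1.4) holds for all small $t>0$. Inequality (3.4) used only monotonicity and $\xi_k>0$, so it remains valid, and $\{x_k\}$ is bounded.

By (3.1), $\|d_k\|\le\kappa\|F_k\|\le D$ for some constant $D$. All points $x_k+td_k$ with $0\le t\le s$ therefore lie in one compact ball. On this ball $F$ has a bound $M$ and a nondecreasing modulus of continuity $\omega$. By (1.4), $\xi_k\|F(z_k)\|\ge\sigma\alpha_k^2\|d_k\|^2/M$, so summing (3.4) gives $\alpha_k\|d_k\|\to0$.

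Fix a trial step $t=s\rho^m$. If it passes at iteration $k$, then $\|d_k\|\le\alpha_k\|d_k\|/t$. If it fails, then

$$\sigma t\|d_k\|^2>-F(x_k+td_k)^Td_k\ge\|d_k\|^2/\kappa-\omega(tD)\|d_k\|.$$

Together these give $\limsup\|d_k\|\le\kappa(\sigma tD+\omega(tD))$. Letting $m\to\infty$ shows that $d_k\to0$, and (3.1) gives $F_k\to0$. $\square$

## 5. Conclusions

For a monotone Lipschitz map with a zero in $\Omega$, convergence of the Mahdi–Shiker method follows from the estimate

$$\|x_{k+1}-x^*\|^2\le\|x_k-x^*\|^2-c^2\|F_k\|^2.$$

The Liu–Storey formula enters only through (3.1). The same proof therefore applies to any directions that satisfy (3.1) with a fixed $\kappa$.
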